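# A Short Proof of the Hessian Error Bound in Sparse Generating Set Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generating Set Search method of Frimannslund and Steihaug estimates a sparse Hessian from $\rho$ second differences, by solving a linear system with matrix $A$. Suppose that $A$ is invertible, that function values are exact, and that the Hessian has the prescribed sparsity pattern and Lipschitz constant $L$. They showed that near the sample points the error is at most $\sqrt2\,\rho\,\kappa(A)L\delta$, where $\delta$ is the diameter of the sample set. This paper derives the bound in one chain of inequalities, using only the equation with the largest residual. The proof allows $L$ to refer to either the spectral or the Frobenius norm. For the Frobenius norm, which the original proof uses, it improves the factor $\rho$ to $\sqrt\rho$, and an example attains the improved bound to within a factor of two.

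**Keywords:** Derivative-free optimisation, generating set search, sparse Hessian, error bound.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$, and suppose that the problem

$$\min_{x\in\mathbb R^n} f(x)$$

is to be solved from function values alone. Generating Set Search (GSS) methods, surveyed in [8], do this by trying steps along directions which positively span $\mathbb R^n$. In [5], Frimannslund and Steihaug use the values met during the search to estimate the Hessian by a matrix $C$, whose eigenvectors supply new directions. In [3] they adapt the method to sparse Hessians, so that $\rho$ unknown elements are found from $\rho$ equations with coefficient matrix $A$. The main theoretical result of [3], its Lemma 1, is the bound

$$\|C-\nabla^2f(x)\|\le\sqrt2\,\rho\,\kappa(A)L\delta. \tag{1}$$

Here $A$ is assumed invertible, $L$ is a Lipschitz constant of the Hessian, $\delta$ is the diameter of the set of points where curvature is sampled, and $x$ is within $\delta$ of each of these points.

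The proof in [3] splits the solution of the system into $\rho$ terms, one for each sample point, and estimates them all. We show that a single term suffices. If the Hessian at $x$ is inserted into the system, the equation it violates most controls the whole error, and that equation involves only one sample point.

Both ingredients are known. That each equation is satisfied by the Hessian at its own sample point is the first step of the proof in [3]. Estimating an error from the components of a residual is standard for simplex gradients and interpolation models [2, 7]. For related bounds on other Hessian approximations, see [1, 6]. Our contribution is to combine the two so that the decomposition in [3] is no longer needed.

The proof in [3] is the only earlier proof of (1) known to us. The method was later extended to a notion of separability which does not require derivatives [4]. We have not had access to the full text of that report.

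## 2 Curvature Information and Sparsity

We recall the construction of [3]. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\kappa(A)=\|A\|\,\|A^{-1}\|$.

**Second Differences** Let $f$ be twice continuously differentiable, and let $q_1,\dots,q_n$ be the columns of an orthogonal matrix $Q$. For each $l=1,\dots,\rho$ the search provides indices $i=i(l)$ and $j=j(l)$, together with a point $y$ and nonzero steps $\alpha,\beta$, which also depend on $l$. It records

$$(c_Q)_l=\frac{f(y+\alpha q_i+\beta q_j)-f(y+\alpha q_i)-f(y+\beta q_j)+f(y)}{\alpha\beta}. \tag{2}$$

By the fundamental theorem of calculus, this is the mean of $q_i^T\nabla^2f(y+s\alpha q_i+t\beta q_j)q_j$ over $(s,t)\in[0,1]^2$. A continuous function on the square attains its mean, so there is a *sample point* $\widetilde x^l$ with

$$(c_Q)_l=q_{i(l)}^T\nabla^2f(\widetilde x^l)\,q_{j(l)}. \tag{3}$$

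**The Equation System** Fix a pattern of $\rho\ge1$ positions on or below the diagonal. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices whose lower triangle vanishes outside the pattern. Listing the elements in the pattern defines a linear bijection $\overline{\mathbf{vec}}:\mathcal S\to\mathbb R^\rho$. Define the $\rho\times\rho$ matrix $A$ by

$$\big(A\,\overline{\mathbf{vec}}(M)\big)_l=q_{i(l)}^TMq_{j(l)},\qquad M\in\mathcal S,\quad l=1,\dots,\rho. \tag{4}$$

This is the matrix which [3] extracts from $Q^T\otimes Q^T$. Indeed, that product represents the map $M\mapsto Q^TMQ$. Merging and deleting its columns restricts the map to $\mathcal S$, and deleting rows keeps the elements $(i(l),j(l))$ of the result. The estimate $C\in\mathcal S$ is the solution of

$$A\,\overline{\mathbf{vec}}(C)=c_Q. \tag{5}$$

We allow any choice of index pairs for which $A$ is invertible.

## 3 The Distance from $C$ to the Hessian

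Each component of $\overline{\mathbf{vec}}(M)$ occupies one or two positions in $M\in\mathcal S$, and the other positions hold zeros. Hence, as also noted in [3],

$$\|\overline{\mathbf{vec}}(M)\|\le\|M\|_F\le\sqrt2\,\|\overline{\mathbf{vec}}(M)\|. \tag{6}$$

**Theorem 1** *Suppose that $f$ is twice continuously differentiable and that its Hessian takes values in $\mathcal S$. Let $A$ be invertible, let $c_Q$ satisfy (3), and let $C$ solve (5). Put*

$$\delta=\max_{k,l}\|\widetilde x^k-\widetilde x^l\|,\qquad \mathcal N=\Big\{x\in\mathbb R^n\ \Big|\ \max_l\|x-\widetilde x^l\|\le\delta\Big\}.$$

*If $\nabla^2f$ has Lipschitz constant $L$ on $\mathcal N$ in the spectral norm, then for all $x\in\mathcal N$,*

$$\|C-\nabla^2f(x)\|_F\le\sqrt2\,\rho\,\kappa(A)L\delta. \tag{7}$$

*If it has Lipschitz constant $L$ on $\mathcal N$ in the Frobenius norm, then for all $x\in\mathcal N$,*

$$\|C-\nabla^2f(x)\|_F\le\sqrt{2\rho}\;\kappa(A)L\delta. \tag{8}$$

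**Proof.** Let $e=\overline{\mathbf{vec}}(C-\nabla^2f(x))$, choose $l$ so that $|(Ae)_l|$ is largest, and let $d=\overline{\mathbf{vec}}(\nabla^2f(\widetilde x^l)-\nabla^2f(x))$. By (3) and (4), the matrix $\nabla^2f(\widetilde x^l)$ satisfies equation $l$ of (5), as does $C$. Thus $(Ae)_l=(Ad)_l$, and

$$\|e\|\le\|A^{-1}\|\,\|Ae\|\le\sqrt\rho\,\|A^{-1}\|\,|(Ad)_l|\le\sqrt\rho\,\kappa(A)\,\|d\|. \tag{9}$$

The points $x$ and $\widetilde x^l$ lie in $\mathcal N$ and are at most $\delta$ apart, so $d$ lists $\rho$ elements of a matrix of norm at most $L\delta$. In the spectral case each element has modulus at most $L\delta$, so $\|d\|\le\sqrt\rho\,L\delta$. In the Frobenius case $\|d\|\le L\delta$. Since $\|C-\nabla^2f(x)\|_F\le\sqrt2\,\|e\|$ by (6), both bounds follow. □

Because $\|M\|\le\|M\|_F$ and $\sqrt\rho\le\rho$, the theorem gives (1) whichever of the two norms is used for the error, and whichever is used for $L$.

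### 3.1 Comparison with Earlier Arguments

**The Original Proof** In [3], the projections $E_l$ onto the coordinate axes of $\mathbb R^\rho$ are used to write out the solution of (5). The expression is then expanded about the Hessian at $x$ to give

$$e=\sum_{l=1}^{\rho}A^{-1}E_lA\;\overline{\mathbf{vec}}\big(\nabla^2f(\widetilde x^l)-\nabla^2f(x)\big),$$

and the triangle inequality produces the factor $\rho$. The chain (9) needs no projections, solution formula or summation. The last step in [3] applies the Lipschitz condition in the Frobenius norm, so (8) is the bound to compare with, and it is smaller by a factor $\sqrt\rho$.

**The Usual Residual Estimate** Following the analysis of simplex gradients, one would bound every $|(Ae)_l|$ by $L\delta$, using that the $q_i$ are unit vectors. This gives the error bound $\sqrt{2\rho}\,\|A^{-1}\|L\delta$. Passing from there to (1) requires the further estimate $\|A\|\ge1/\sqrt\rho$, which depends on the pattern. If the pattern contains the whole diagonal, it follows by applying $A$ to $\overline{\mathbf{vec}}(I)$. In general it fails: for $n=2$, the single position $(1,1)$, $i=j=1$ and $q_1=(\cos\theta,\sin\theta)^T$, we have $\rho=1$ and $A=\cos^2\theta$. Writing the residual as $(Ad)_l$ avoids this step, since $\|A\|$ then appears in (9) directly.

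## 4 An Example

Let $n\ge2$ and

$$f(x)=\frac16\sum_{k=1}^n x_k^3.$$

The Hessian is $\operatorname{diag}(x_1,\dots,x_n)$, so we take the diagonal pattern, with $\rho=n$ and $L=1$ in the Frobenius norm. In (2), let $Q=I$, $i(l)=j(l)=l$, $y=0$ and $\alpha=\beta=t>0$. Then

$$A=I,\qquad (c_Q)_l=\frac{8t^3-2t^3}{6t^2}=t,\qquad C=tI,\qquad \widetilde x^l=tq_l,\qquad \delta=\sqrt2\,t.$$

The origin belongs to $\mathcal N$, and

$$\|C-\nabla^2f(0)\|_F=\sqrt n\,t,$$

while the right-hand side of (8) is $2\sqrt n\,t$. So the exponent of $\rho$ in (8) cannot be lowered.

The example also shows how the hypothesis in [3] must be read. Lemma 1 there calls $L$ a Lipschitz constant of $f$, whereas its proof, in equation (23) of that paper, takes $L$ to be a Lipschitz constant of $\nabla^2f$, as we do. The first wording must be a slip. In our example $\mathcal N$ lies in the ball $\|x\|\le3t$, where $\|\nabla f(x)\|\le\|x\|^2/2\le5t^2$. With $L=5t^2$, the bound (1) would give $t\le10nt^3$, which is false for small $t$.

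## 5 Concluding Remarks

We have obtained the bound of Frimannslund and Steihaug, under the hypotheses of their proof, from the largest residual of the system (5). For a Lipschitz constant in the Frobenius norm, the same argument reduces the factor $\rho$ to $\sqrt\rho$, which is the best possible order for the Frobenius error. As in [3], the result concerns exact function values and assumes that $A$ is invertible. How to choose the index pairs so that $\kappa(A)$ is small is a separate question, which is not treated here.
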